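\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Sufficient reasons for decision trees on typical inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study minimum $\delta$-sufficient reasons for decision trees when the input to be explained is itself random. With sparse or numerical features, approximating them is NP-hard on almost all inputs. For product distributions over binary features, we express the complexity of the problem through two parameters of the distribution, giving an algorithm and a lower bound whose exponents match under the randomized Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

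A classifier can justify its decision on an input $x$ by pointing to a few features of $x$ that make this decision very likely. Such explanations are hard to find in the worst case. The inputs that users ask about, however, come from the data distribution. This paper is about the complexity of explaining those inputs.

Let $\mu$ be a product distribution on $\{0,1\}^n$ in which feature $i$ equals $1$ with probability $q_i\in(0,1/2]$. Thus, $1$ is our name for the rarer value. Let $T$ be a decision tree. The \emph{precision} of a set $S\subseteq[n]$ for an input $x$ is
\[
\Pr_{\mathbf z\sim\mu}\big[T(\mathbf z)=T(x)\ \big|\ \mathbf z_i=x_i\text{ for all }i\in S\big].
\]
A set of precision at least $\delta$ is a \emph{$\delta$-sufficient reason}~\cite{waldchen,arenas}, or an anchor~\cite{ribeiro}. For $\delta=1$ one recovers the sufficient reasons of Shih et al.~\cite{shih}.

Minimizing the size of such a set for a decision tree is NP-hard. This was proved by Barcel\'o et al.~\cite{barcelo} for $\delta=1$ and by Arenas et al.~\cite{arenas} for every fixed $\delta\in(0,1)$. Kozachinskiy~\cite{koz}, extending a theorem of W\"aldchen et al.~\cite{waldchen} on circuits, ruled out approximation as well. Under the uniform distribution, no polynomial-time algorithm can tell whether $n^\varepsilon$ features give precision $1-\varepsilon$ or $n-n^\varepsilon$ features are needed for precision $\varepsilon$, unless SAT has quasi-polynomial algorithms.

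The hard input in~\cite{koz} is the all-ones vector, and its leaf has exponentially small probability. Something of this kind is unavoidable under the uniform distribution. In a tree with $s$ leaves, most inputs follow a path of length $O(\log s)$. This path is a sufficient reason, so exhaustive search finds an optimal one in quasi-polynomial time. Blanc, Lange and Tan~\cite{blt} also escape hardness by passing to uniformly random inputs. For any model, they find explanations whose size is polynomial in the average size of an \emph{exact} sufficient reason. They name the restriction to uniform binary features as the main limitation of their work. Other positive results concern linear models~\cite{sam}, or global explanations, where one set has to serve all inputs~\cite{bassan}.

One could therefore hope that the hardness is confined to inputs that never occur. Our first result shows that it is not.

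\begin{theorem}
\label{hard}
Let $c\ge2$ and $\varepsilon\in(0,1/4)$. Given a product distribution $\mu$ on $\{0,1\}^n$ and a decision tree with $c$ labels, it is NP-hard to tell which of the following holds:
\begin{itemize}
\item with probability at least $1-\varepsilon$, an input $x\sim\mu$ has a $(1-\varepsilon)$-sufficient reason of size at most $n^\varepsilon$;
\item with probability at least $1-\varepsilon$, an input $x\sim\mu$ has no $(1/c+\varepsilon)$-sufficient reason of size at most $(1-\varepsilon)n$.
\end{itemize}
\end{theorem}

The constant $1/c$ is optimal, since the empty set has at least this precision for inputs with the most frequent label. The theorem applies verbatim to trees that compare \emph{numerical} features with thresholds, under the uniform distribution on $[0,1]^n$. It suffices to replace the $i$th bit by the test ``is the $i$th feature above $1-q_i$?''.

So typical inputs are easy for some distributions and hard for others. Our main result says which is which. The answer depends on two numbers. The first is the expected number of ones,
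\[
\Lambda(\mu)=q_1+\dots+q_n .
\]
The second measures how rare the rarest features that matter are. Order the features so that $q_1\le\dots\le q_n$, let $j$ be the least index with $\prod_{i\le j}(1-q_i)<1-\varepsilon$, and put
\[
W_\varepsilon(\mu)=1/q_j .
\]
If there is no such index, put $j=n+1$ and $W_\varepsilon(\mu)=1$.

We allow a factor $\rho\ge1$ in the size and, as in~\cite{sam}, a slack $\varepsilon$ in the precision. Given $x$ and $\delta$, a \emph{$(\rho,\varepsilon)$-solution} is a $(\delta-\varepsilon)$-sufficient reason that is at most $\rho$ times larger than the smallest $\delta$-sufficient reason.

\begin{theorem}
\label{main}
Fix $\varepsilon,\gamma\in(0,1)$ and define
\[
K(\mu,\rho)=1+\min\{\Lambda(\mu),\,W_\varepsilon(\mu)/\rho\}.
\]
\begin{itemize}
\item[(a)] There is a deterministic algorithm that computes $(\rho,\varepsilon)$-solutions. For all $\mu$ and $\rho$ and every tree with $s$ leaves, with probability at least $1-\gamma$ over $x\sim\mu$, its running time is
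\[
\exp\big(O(K(\mu,\rho)\log^4(2ns))\big)
\]
times a polynomial in the length of the input.
\item[(b)] Let $\mu_n$ be any product distributions on $\{0,1\}^n$ and $\rho_n\ge1$ any numbers, computable in time $\mathrm{poly}(n)$, such that $K(\mu_n,\rho_n)\ge n^\kappa$ for some $\kappa>0$ and all large $n$. Let $c\ge 2$ and $0\le\varepsilon'<(1-1/c)\varepsilon$. Suppose that for every tree with $c$ labels and every $\delta$, a randomized algorithm finds a $(\rho_n,\varepsilon')$-solution with probability at least $\gamma$ over $x\sim\mu_n$ and its coins. Then it does not run in polynomial time unless $NP=RP$. Under the randomized Exponential Time Hypothesis, it does not run in time $\exp(n^{\kappa'})\,\mathrm{poly}(n,s)$ for any $\kappa'<\kappa$.
\end{itemize}
\end{theorem}

The two bounds differ in lower-order terms of the exponent and in the factor $1-1/c$ in the slack. Here is what they give for $\rho=1$, trees of polynomial size, and any constant slack in $(0,1/2)$.
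\begin{center}
\begin{tabular}{llll}
$2q_i$ & $\Lambda$ & $W_\varepsilon$ & time on typical inputs\\ \hline
$1$ & $n/2$ & $O(1)$ & at most quasi-polynomial\\
$n^{-\alpha}$ or $i^{-\alpha}$, \ $0<\alpha<1$ & $\Theta(n^{1-\alpha})$ & $\Theta(n^\alpha)$ & $\exp(n^{\min\{\alpha,1-\alpha\}\pm o(1)})$\\
$1/i$ & $\Theta(\log n)$ & $\Theta(n)$ & at most quasi-polynomial
\end{tabular}
\end{center}
As features get sparser, the problem first becomes harder and then becomes easy again. The last line, which is Zipf's law, does not follow from exhaustive search, because explanations there can have linear size. It comes from the following algorithm. Define the \emph{weight} of a set $P\subseteq[n]$ on an input $x$ by
\[
w(P,x)=|\{i\in P\mid x_i=1\}|+\sum_{i\in P:\ x_i=0}q_i .
\]

\begin{theorem}
\label{alg}
There is a deterministic algorithm that, given $\mu$, a tree with $s$ leaves, an input $x$, a set $P\subseteq[n]$, an integer $k\ge0$ and $\varepsilon\in(0,1)$, finds a subset of $P$ of size at most $k$ whose precision is within $\varepsilon$ of the best such subset. Its running time is
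\[
\exp\big(O((1+w(P,x))\,\varepsilon^{-4}\log^4(2ns/\varepsilon))\big)
\]
times a polynomial in the length of the input.
\end{theorem}

Let $P(x)$ be the set of features that the tree reads on $x$. A practical approach is to look for explanations inside $P(x)$~\cite{izza}. On typical inputs this can be done nearly optimally, however long the path is.

\begin{corollary}
\label{path}
Fix $\varepsilon,\gamma\in(0,1)$. For every product distribution on $\{0,1\}^n$ and every tree, with probability at least $1-\gamma$ over $x$, one can find in quasi-polynomial time a $(\delta-\varepsilon)$-sufficient reason $S\subseteq P(x)$ that is no larger than any $\delta$-sufficient reason contained in $P(x)$. In particular, no proper subset of $S$ is a $\delta$-sufficient reason.
\end{corollary}

For binary features, then, the hardness in Theorem~\ref{hard} is due to features that the tree did not look at when it classified $x$.

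Section~\ref{prelim} collects the tools. Section~\ref{inter} states an intermediate hardness result and deduces Theorems~\ref{hard} and~\ref{main} and Corollary~\ref{path} from it and from Theorem~\ref{alg}. The last two sections prove the intermediate result and Theorem~\ref{alg}.

\section{Preliminaries}
\label{prelim}

Logarithms are binary, numbers in the input are rational, and $q(A)=\sum_{i\in A}q_i$. Leaves of a decision tree are labeled by elements of $\mathbb Z_c$. An inner node $v$ reads a feature $i(v)$ and has children $v_0$ and $v_1$. By deleting redundant nodes, we assume that no feature is read twice on a path. A \emph{completion} of $S$ (for $x$) is a random vector $\mathbf z$ that equals $x$ on $S$ and is drawn from $\mu$ elsewhere. The precision of a given set can be computed in polynomial time by summing over the leaves.

\begin{lemma}
\label{short}
Let $T$ have at most $s$ leaves.
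\begin{itemize}
\item[(i)] Take any product distribution with probabilities $p_i\in[0,1/2]$ of ones, and let $\pi(v)$ be the probability of visiting $v$. Then $\sum_v\pi(v)p_{i(v)}\le\log s$, where the sum is over inner nodes.
\item[(ii)] With probability at least $1-\gamma$ over $x\sim\mu$, we have $w(P(x),x)\le\log(s/\gamma)$.
\end{itemize}
\end{lemma}
\begin{proof}
By the chain rule, the entropy of the leaf that we reach is $\sum_v\pi(v)H(p_{i(v)})$, where $H$ is the binary entropy. It is at most $\log s$, and $H(p)\ge p$ on $[0,1/2]$. This gives (i). For (ii), the leaf of $x$ has probability at most $2^{-w(P(x),x)}$, because $q_i\le1/2$ and $1-q_i\le2^{-q_i}$. The leaves of probability below $\gamma/s$ have total probability at most $\gamma$.
\end{proof}

We use the PCP theorem with quasi-linear proofs~\cite{bs,dinur}, with the soundness error reduced to an arbitrary constant by walks on an expander~\cite{hlw}.

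\begin{proposition}
\label{pcp}
For every $\sigma>0$ there are a constant $d$ and a polynomial-time algorithm that turns a 3-CNF with $N$ clauses into $m=m(N)=N(\log N)^{O(1)}$ tests, each depending on at most $d$ out of $m$ Boolean variables. If the formula is satisfiable, some assignment passes all tests. Otherwise, every assignment passes at most $\sigma m$ tests.
\end{proposition}

By the sparsification lemma~\cite{ipz}, the randomized Exponential Time Hypothesis implies that satisfiability of 3-CNFs with $N$ clauses has no bounded-error algorithm with running time $2^{o(N)}$. We also need some standard estimates~\cite{hoeffding,lecam}.

\begin{proposition}
\label{prob}
\begin{itemize}
\item[(i)] The average of $t$ independent $[0,1]$-valued variables deviates from its mean by more than $\theta$ with probability at most $2e^{-2t\theta^2}$.
\item[(ii)] Let $X$ be a sum of independent Bernoulli variables with means $p_i$. If $\mathbb EX\le L$, then $\Pr[X>2L]\le e^{-L/3}$. If $\mathbb EX\ge4L$, then $\Pr[X\le2L]\le e^{-L/3}$.
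\item[(iii)] The total variation distance between this $X$ and a Poisson variable with mean $a$ is at most $\sum_ip_i^2+|a-\mathbb EX|$.
\end{itemize}
\end{proposition}

Finally, we \emph{balance} a set $R$ of features over several classes by placing the features one at a time into a class $A$ with the least $q(A)$. At the end, the values of $q$ on any two classes differ by at most $\max_{i\in R}q_i$.

\section{Intermediate problem}
\label{inter}

We keep the plan of~\cite{koz}. An explanation encodes an assignment, and the tree uses some of its features as the address of a constraint to be checked. The danger is that the explanation fixes the address too. In~\cite{koz}, this is punished by a majority test, which works because features can only be fixed to $1$. Our tree does not know $x$, so this test is not available. Instead, we compute the address from a large set $R$ of very rare features. Only a constant number of them are likely to be $1$, so a small tree can read them all. Yet an explanation has to fix very many of them to prevent a new $1$ from appearing.

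Fix $R\subseteq[n]$ and a map $b\colon R\to\mathbb Z_c$. For $S\subseteq[n]$, let $\mathbf F$ contain each $i\in R\setminus S$ independently with probability $q_i$. This is the set of new ones that a completion of $S$ has in $R$. Define
\[
\beta(S)=\max_{e\in\mathbb Z_c}\ \Pr\Big[\mathbf F=\varnothing\ \text{ or }\ \sum_{i\in\mathbf F}b(i)=e\Big].
\]
The intermediate problem is to decide whether explanations can do noticeably better than this baseline.

\begin{theorem}
\label{reduction}
For all $c\ge2$, $\lambda\ge1$ and $\gamma\in(0,1)$ there are an integer $C\ge 1$ and a polynomial-time computable function $m=m(N)=N(\log N)^{O(1)}$ with the following property. Suppose we are given a 3-CNF $\varphi$ with $N$ clauses, together with $\mu$, $R$ and $b$ such that
\begin{equation}
\label{cond}
q_i\le1/m\ \text{ for all }i\in R,\qquad q(R)\le\lambda,\qquad q([n]\setminus R)\ge Cm .
\end{equation}
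Then we can build in polynomial time a tree with $c$ labels such that, with probability at least $1-\gamma$ over $x\sim\mu$:
\begin{itemize}
\item if $\varphi$ is satisfiable, $x$ has a $(1-\gamma)$-sufficient reason of size at most $Cm$;
\item if $\varphi$ is unsatisfiable, every set $S$ has precision at most $\beta(S)+\gamma$ for $x$.
\end{itemize}
\end{theorem}

We postpone the proof and start with the consequences.

\begin{proof}[Theorem \ref{reduction} $\implies$ Theorem \ref{hard}]
Let $\gamma=\varepsilon/4$, and take an integer $\lambda$ with $e^{-\varepsilon\lambda/2}+e^{-2\varepsilon\lambda/c^2}\le\varepsilon/2$. Given $\varphi$, choose $n=\mathrm{poly}(m)$ that is at least $(Cm)^{1/\varepsilon}$, $4Cm/\varepsilon$ and $2\lambda m$. Let $2Cm$ features have $q_i=1/2$. The other features form $R$, and each has $q_i=p:=\lambda/n$ and $b(i)=1$. Then \eqref{cond} holds. A satisfiable $\varphi$ gives the first case of Theorem~\ref{hard}, since $Cm\le n^\varepsilon$.

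Let $|S|\le(1-\varepsilon)n$, so that $|R\setminus S|\ge\varepsilon n/2$. Then $\Pr[\mathbf F=\varnothing]\le e^{-\varepsilon\lambda/2}$. Every $c$th root of unity $\omega\ne1$ satisfies $1-\mathrm{Re}\,\omega\ge8/c^2$, and therefore
\[
|1-p+p\omega|^2=1-2p(1-p)(1-\mathrm{Re}\,\omega)\le1-8p/c^2 .
\]
Hence $|\mathbb E\,\omega^{|\mathbf F|}|\le e^{-2\varepsilon\lambda/c^2}$. By Fourier inversion, $|\mathbf F|$ takes each residue modulo $c$ with probability at most $1/c+e^{-2\varepsilon\lambda/c^2}$. We get $\beta(S)+\gamma\le1/c+3\varepsilon/4$, so an unsatisfiable $\varphi$ gives the second case.
\end{proof}

The bound $(1-\varepsilon)n$ cannot be replaced by the $n-n^\varepsilon$ of~\cite{koz} for trees of polynomial size. Indeed, let $x$ be as in Lemma~\ref{short}(ii). Among the zeros of $x$ in $P(x)$, we can drop the fraction $\varepsilon/\log(s/\gamma)$ with the smallest $q_i$, and the precision stays at least $1-\varepsilon$.

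\begin{proof}[Theorem \ref{reduction} $\implies$ Theorem \ref{main}(b)]
Choose $\gamma_0\in(0,\gamma/3]$ with $4\gamma_0<(1-1/c)\varepsilon-\varepsilon'$. We apply Theorem~\ref{reduction} with $\gamma_0$ and $\lambda=\lceil\ln(2/(1-\varepsilon))\rceil$. Fix a rational $\kappa''\in(0,\kappa)$, larger than $\kappa'$ in the case of the second claim. Given $\varphi$ with $N$ clauses, where $N$ is large, put
\[
n=\lceil N^{1/\kappa''}\rceil,\qquad\mu=\mu_n,\qquad W=W_\varepsilon(\mu).
\]
Since $K(\mu,\rho_n)\ge N^{\kappa/\kappa''}$, both $\Lambda(\mu)/m$ and $W/(\rho_nm)$ tend to infinity. In particular, the index $j$ from the definition of $W$ is at most $n$. Let $R=\{1,\dots,j\}$. Its features have $q_i\le1/W$, and
\[
(1-\varepsilon)/2\le\prod_{i\in R}(1-q_i)<1-\varepsilon .
\]
The left inequality gives $q(R)\le\lambda$. Thus \eqref{cond} holds, and also $\rho_nCm\le\gamma_0W$. We define $b$ by balancing $R$ over $c$ classes.

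We first bound $\beta(\varnothing)$. By Proposition~\ref{prob}(iii), the numbers of elements of $\mathbf F$ in the $c$ classes are jointly within total variation distance $(\lambda+c)/W=o(1)$ of independent Poisson variables with mean $q(R)/c$. In the Poisson model, given the total number of elements, their classes are independent and uniform. So the sum of the classes is uniform whenever there is at least one element. This happens with probability at least $\varepsilon-o(1)$. Therefore $\beta(\varnothing)\le1-(1-1/c)\varepsilon+\gamma_0$.

If $|S|\le\gamma_0W$, then $q(S\cap R)\le\gamma_0$, so $\beta(S)\le\beta(\varnothing)+\gamma_0$. For such $S$,
\begin{equation}
\label{baseline}
\beta(S)+\gamma_0\le1-(1-1/c)\varepsilon+3\gamma_0<1-\gamma_0-\varepsilon' .
\end{equation}

Now build the tree, sample $x\sim\mu$ (up to a negligible error), and run the algorithm with $\delta=1-\gamma_0$. Accept if its output has size at most $\gamma_0W$ and precision at least $1-\gamma_0-\varepsilon'$. For a satisfiable $\varphi$, we accept with probability at least $\gamma-\gamma_0\ge2\gamma/3$. For an unsatisfiable $\varphi$, by \eqref{baseline}, we accept with probability at most $\gamma/3$. A constant number of repetitions decides $\varphi$ with bounded error.

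A polynomial-time algorithm would thus give $NP\subseteq BPP$, that is, $NP=RP$. An algorithm with running time $\exp(n^{\kappa'})\,\mathrm{poly}(n,s)$ would decide $\varphi$ in time $2^{o(N)}$.
\end{proof}

\begin{proof}[Theorem \ref{alg} $\implies$ Theorem \ref{main}(a) and Corollary \ref{path}]
Let $P\supseteq P(x)$. Run the algorithm of Theorem~\ref{alg} for $k=0,1,\dots,n$, and return the first output of precision at least $\delta-\varepsilon$. It is no larger than any $\delta$-sufficient reason inside $P$. With $P=P(x)$ and Lemma~\ref{short}(ii), this proves the corollary.

If $\Lambda(\mu)\le W_\varepsilon(\mu)/\rho$, do the same with $P=[n]$. The mean of $w([n],x)$ is at most $2\Lambda(\mu)$, so the time bound follows from Markov's inequality.

Otherwise, let $j$ be as in the definition of $W_\varepsilon$, and let
\[
S_0=\{i\in P(x)\mid x_i=1\text{ or }i\ge j\}.
\]
A completion of $S_0$ reaches the leaf of $x$ with probability at least $\prod_{i<j}(1-q_i)\ge1-\varepsilon$. Try all sets of size less than $|S_0|/\rho$. Return the smallest $\delta$-sufficient reason among them, or $S_0$ if there is none. In both cases we get a $(\rho,\varepsilon)$-solution. Each element of $S_0$ contributes at least $1/W_\varepsilon(\mu)$ to $w(P(x),x)$. By Lemma~\ref{short}(ii), we have $|S_0|\le W_\varepsilon(\mu)\log(s/\gamma)$ with probability at least $1-\gamma$. Since at most $(n+1)^{|S_0|/\rho}$ sets are tried, the time bound follows.
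\end{proof}

\section{Proof of Theorem \ref{reduction}}

Apply Proposition~\ref{pcp} to $\varphi$ with $\sigma=\gamma/(4(\lambda+1))$. We get tests, indexed by $\mathbb Z_m$, on variables $y_1,\dots,y_m$. Repeating all tests if necessary, we assume that $m\ge c$. Add $r=\lceil\log c\rceil$ further variables $y_{m+1},\dots,y_{m+r}$. The number that they spell in binary, modulo $c$, is the \emph{requested label}. Define the constants
\[
\eta=\frac{\gamma^2}{4c},\qquad t=\Big\lceil\frac\lambda\eta\Big\rceil,\qquad M=\Big\lceil\frac{192(d+r)}\eta\Big\rceil,\qquad C=\Big\lceil\frac{6M}\gamma\Big\rceil .
\]

\bigskip

\textbf{The tree.} Balancing $R$ over $m$ classes gives a map $a\colon R\to\mathbb Z_m$ with
\begin{equation}
\label{classes}
q(a^{-1}(h))\le(\lambda+1)/m\qquad\text{for all }h\in\mathbb Z_m .
\end{equation}
Outside $R$, greedily pick disjoint blocks $B_1,\dots,B_{m+r}$ with $M\le q(B_j)\le M+1/2$. This is possible because $(m+r)(M+1/2)\le3Mm\le Cm$. For $z\in\{0,1\}^n$, let $y_j(z)=1$ if $z$ has at least $5M/4$ ones in $B_j$, and $y_j(z)=0$ otherwise. On input $z$, the tree $T$ does the following.
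\begin{enumerate}
\item It reads the features of $R$ one by one. If it sees more than $t$ ones, it stops and outputs $0$. We call this an \emph{overflow}.
\item It takes the test with index $\sum_{i\in R}a(i)z_i\bmod m$. It finds $y_j(z)$ for the variables of this test and for $j=m+1,\dots,m+r$. To find $y_j(z)$, it reads $B_j$ until the block ends or at least $5M/4$ ones have appeared.
\item If $y(z)$ passes the test, it outputs the requested label. Otherwise, it outputs $\sum_{i\in R}b(i)z_i\bmod c$.
\end{enumerate}
A path is determined by the positions of the ones read on it, and there are at most $t+1+2M(d+r)=O(1)$ of these. Hence $T$ has $n^{O(1)}$ nodes and can be built in polynomial time.

\bigskip

\textbf{Satisfiable formulas.} For $e\in\mathbb Z_c$, let $y^e$ be an assignment that passes all tests and requests $e$. Define
\[
S_e(x)=\{i\mid x_i=1\text{ and }i\in B_j\text{ for some }j\text{ with }y^e_j=1\}.
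\]
Fix $e$. Draw $x\sim\mu$, and then draw a completion $\mathbf z$ of $S_e(x)$. Whether $i$ belongs to $S_e(x)$ depends only on $x_i$, so in this two-step experiment the coordinates of $\mathbf z$ are independent. In blocks with $y_j^e=1$, we have
\[
\Pr[\mathbf z_i=1]=2q_i-q_i^2\in[3q_i/2,\,2q_i].
\]
Everywhere else this probability is $q_i$.

Consequently, the number of ones of $\mathbf z$ in $B_j$ has mean at least $3M/2$ if $y^e_j=1$, and at most $M+1/2$ if $y^e_j=0$. In both cases the mean is on the correct side of $5M/4$, at distance at least $M/8$, and the variance is at most $3M$. By Chebyshev's inequality, $\Pr[y_j(\mathbf z)\ne y_j^e]\le192/M$.

The choice of the test is independent of the blocks. So the probability that $T$ reads some block $B_j$ with $y_j(\mathbf z)\ne y^e_j$ is at most $192(d+r)/M\le\eta$. An overflow has probability at most $\lambda/t\le\eta$. If neither happens, then $T(\mathbf z)=e$. Thus
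\[
\mathbb E_x\Pr\big[T(\mathbf z)\ne e\mid x\big]\le2\eta .
\]
Apply Markov's inequality and a union bound over $e$. Except with probability $2c\eta/\gamma=\gamma/2$ over $x$, for \emph{every} $e$ a completion of $S_e(x)$ gets label $e$ with probability at least $1-\gamma$. For such $x$, the set $S_{T(x)}(x)$ is a $(1-\gamma)$-sufficient reason. Its size is at most the number of ones of $x$ in all blocks. This number has mean at most $3Mm$, so it exceeds $Cm$ with probability at most $\gamma/2$.

\bigskip

\textbf{Unsatisfiable formulas.} Except with probability $2\lambda/t\le\gamma/2$, the input $x$ has at most $t/2$ ones in $R$. Fix such an $x$ and any set $S$. Let $\mathbf z$ be a completion of $S$, and let $\mathbf F$ be the set of its ones in $R\setminus S$. An overflow requires $|\mathbf F|>t/2$, so it has probability at most $\gamma/2$.

Up to a shift that depends only on $x$ and $S$, the index of the test is $\mathbf A=\sum_{i\in\mathbf F}a(i)\in\mathbb Z_m$. For each $h\in\mathbb Z_m$,
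\begin{align*}
\Pr[\mathbf F\ne\varnothing,\ \mathbf A=h]
&\le\sum_{i\in R\setminus S}\Pr[i\in\mathbf F,\ \mathbf A=h]\\
&=\sum_{i\in R\setminus S}\frac{q_i}{1-q_i}\Pr[i\notin\mathbf F,\ \mathbf A=h-a(i)]\\
&\le2\sum_{h'\in\mathbb Z_m}q(a^{-1}(h'))\Pr[\mathbf A=h-h']\ \le\ \frac{2(\lambda+1)}m ,
\end{align*}
where the last step uses \eqref{classes}. The assignment $y(\mathbf z)$ is independent of $\mathbf F$ and always passes at most $\sigma m$ tests. So the probability that $\mathbf F\ne\varnothing$ and the selected test is passed is at most $2(\lambda+1)\sigma=\gamma/2$.

Suppose that neither this event nor an overflow occurs, and that $T(\mathbf z)=T(x)$. Then either $\mathbf F=\varnothing$, or the test fails and
\[
\sum_{i\in\mathbf F}b(i)=T(x)-\sum_{i\in R\cap S}b(i)x_i .
\]
The right-hand side is a fixed element of $\mathbb Z_c$, so this case has probability at most $\beta(S)$. In total, the precision of $S$ is at most $\beta(S)+\gamma$. \qed

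\section{Proof of Theorem \ref{alg}}

The optimal set may be too large to guess. A completion of it, however, has few ones in $P$. We guess polylogarithmically many completions, as in the exhaustive sampling of~\cite{akk,lmm}. They tell us approximately how good each node of the tree is for the optimal set, and this is enough to steer a gradient descent. The last idea comes from reinforcement learning. Identity \eqref{difference} below is the performance difference lemma of Kakade and Langford~\cite{kl}. Ross and Bagnell~\cite{rb} combined it with no-regret algorithms, such as that of Zinkevich~\cite{zinkevich}, to imitate an expert.

We will lose $15\varepsilon$ in precision, which suffices after rescaling. Assume that $1/\varepsilon\ge10$ is an integer, write $w=w(P,x)$, and set
\[
\ell=\lceil\log(4s)\rceil,\qquad L=\ell/\varepsilon,\qquad\Delta=L/\varepsilon,\qquad t=\ell L^2/\varepsilon^2=\ell^3/\varepsilon^4 .
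\]
The algorithm generates a list of subsets of $P$ of size at most $k$ and returns the most precise one. To ``guess'' means to go through all possibilities.

Relabel the leaves so that the label $T(x)$ becomes $1$ and all other labels become $0$. Guess which ones of $x$ belong to the optimal set; there are at most $2^w$ options. Substitute $1$ for these features in $T$, and subtract their number from $k$. They will be added back to every candidate. It remains to choose at most $k$ features from $Z=\{i\in P\mid x_i=0\}$, where $q(Z)\le w$.

If $k<\Delta(2+w/\varepsilon)$, we try all such sets, which fits into the time bound. Otherwise, let $S^*\subseteq Z$ be an optimal set. If $|S^*|>k-\Delta$, remove from it the $\Delta$ features with the smallest $q_i$. This costs at most $\Delta w/|S^*|\le\varepsilon$ in precision. From now on, $|S^*|\le k-\Delta$.

For $u\in[0,1]^Z$, let $\mu_u$ be the product distribution with probabilities of ones
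\[
p_i(u)=\begin{cases}q_i(1-u_i)& i\in Z,\\ q_i& i\notin Z,\end{cases}
\]
and let $f(u)$ be the probability that $T$ outputs $1$ under $\mu_u$. Equivalently, $f(u)$ is the expected precision of a random set that contains each $i\in Z$ independently with probability $u_i$. Let
\[
U=\Big\{u\in[0,1]^Z\ \Big|\ \sum_iu_i\le k-\Delta\Big\}.
\]
Let $u^*\in U$ be the indicator vector of $S^*$, and write $p_i^*=p_i(u^*)$.

\begin{lemma}
\label{list}
Within the time bound of Theorem~\ref{alg}, one can compute a list of points of $U$ that contains a point $u$ with $f(u)\ge f(u^*)-12\varepsilon$.
\end{lemma}

\bigskip

\textbf{From Lemma \ref{list} to the theorem.} It is enough to round any $u\in U$, in polynomial time, to a set of size at most $k$ and precision at least $f(u)-2\varepsilon$. We first shrink $u$, setting $u'_i=u_i-u_i(1-u_i)/L$. Since $1-u_i'=(1-u_i)(1+u_i/L)$, we have
\[
p_i(u)\le p_i(u')\le(1+1/L)\,p_i(u).
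\]
Couple $\mu_u$ and $\mu_{u'}$ monotonically in each coordinate. If both inputs arrive at a node $v$, they part there with probability at most $p_{i(v)}(u)/L$. By Lemma~\ref{short}(i), $f(u')\ge f(u)-\ell/L=f(u)-\varepsilon$.

Let $\mathbf S$ contain each $i\in Z$ independently with probability $u'_i$, and let $D=\sum_iu_i(1-u_i)$. The size of $\mathbf S$ has mean at most $k-\Delta-D/L$ and variance at most $2D$. By Chebyshev's inequality,
\[
\Pr[|\mathbf S|>k]\le\frac{2D}{(\Delta+D/L)^2}\le\frac L{2\Delta}\le\varepsilon .
\]
Hence $\Phi(u')=f(u')-\Pr[|\mathbf S|>k]$ is at least $f(u)-2\varepsilon$. As a function of $u'$, the quantity $\Phi$ is multilinear and computable in polynomial time. So we can set the coordinates to $0$ or $1$, one after another, without decreasing $\Phi$. If the resulting set has size at most $k$, its precision equals $\Phi$, and we are done. Otherwise $f(u)-2\varepsilon\le\Phi\le0$, and the empty set will do.

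\bigskip

\textbf{Proof of Lemma \ref{list}.} Let $z^0,\dots,z^t\in\{0,1\}^Z$ be independent samples from $\mu_{u^*}$, restricted to $Z$. We use $z^0$ to prune the tree and the other samples to evaluate its nodes.

For an inner node $v$, let $Z_v$ be the set of features from $Z$ read on the path to $v$, including at $v$ itself. Call $\sum_{i\in Z_v}p_i^*$ the \emph{load} of $v$. Whenever $z^0$ has more than $2L$ ones in $Z_v$, replace the subtree at $v$ by a leaf labeled $0$. Let $T'$ be the resulting tree, and let $f'(u)\le f(u)$ be the probability that it outputs $1$ under $\mu_u$.

For a node $v$ of $T'$, let $V(v)$ be the probability that the subtree of $T'$ at $v$ outputs $1$ under $\mu_{u^*}$. Let $\widehat V(v)$ be the average, over $j=1,\dots,t$, of the probability that this subtree outputs $1$ when the features in $Z$ are set to $z^j$ and the others are drawn from $\mu$. Both $T'$ and $\widehat V$ can be computed from the samples in polynomial time. With positive probability, the following three properties hold together.
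\begin{enumerate}
\item Every replaced node has load greater than $L$, and every inner node of $T'$ has load at most $4L$. By Proposition~\ref{prob}(ii), this fails with probability at most $se^{-L/3}<1/4$.
\item $|\widehat V(v)-V(v)|\le\varepsilon/L$ for all nodes of $T'$. Given $z^0$, by Proposition~\ref{prob}(i), this fails with probability at most $4se^{-2\ell}\le1/4$.
\item The samples have at most $2(t+1)w$ ones in total. By Markov's inequality, this fails with probability at most $1/2$.
\end{enumerate}
There are at most $((t+1)n+1)^{2(t+1)w}$ tuples with the third property, which is within the time bound. So we may guess a tuple that has all three.

By Lemma~\ref{short}(i) and Markov's inequality, an input drawn from $\mu_{u^*}$ visits a node of $T$ with load greater than $L$ with probability at most $\ell/L=\varepsilon$. Therefore
\begin{equation}
\label{pruning}
f'(u^*)\ge f(u^*)-\varepsilon .
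\end{equation}

Now take any $u\in U$, and follow the path of an input drawn from $\mu_u$ in $T'$. Let $\pi_u(v)$ be the probability that it visits $v$. The value of $V$ is $f'(u^*)$ at the root, and its expected value at the final leaf is $f'(u)$. At an inner node that reads feature $i$, we have $V(v)=p_i^*V(v_1)+(1-p_i^*)V(v_0)$. So the step out of $v$ decreases $V$ by $(p_i^*-p_i(u))(V(v_1)-V(v_0))$ in expectation. Summing over inner nodes gives
\begin{equation}
\label{difference}
f'(u^*)-f'(u)=\sum_v\pi_u(v)\big(p^*_{i(v)}-p_{i(v)}(u)\big)\big(V(v_1)-V(v_0)\big).
\end{equation}
Here $p_i^*-p_i(u)$ equals $q_i(u_i-u_i^*)$ for $i\in Z$ and vanishes for other $i$. Define a vector $g(u)\in\mathbb R^Z$ by
\[
g_i(u)=q_i\sum_{v:\ i(v)=i}\pi_u(v)\big(\widehat V(v_1)-\widehat V(v_0)\big).
\]
We can compute it without knowing $u^*$. Also, $|g_i(u)|\le1$, since a path reads $i$ at most once. Replacing $V$ by $\widehat V$ turns the right-hand side of \eqref{difference} into $\langle g(u),u-u^*\rangle$. By the second property, the error of this replacement is at most
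\[
\frac{2\varepsilon}L\sum_{v:\ i(v)\in Z}\pi_u(v)\big(p^*_{i(v)}+p_{i(v)}(u)\big)\le\frac{2\varepsilon}L(4L+\ell)\le10\varepsilon .
\]
We bounded the terms with $p^*$ by the largest load in $T'$, and the terms with $p(u)$ by Lemma~\ref{short}(i). Together with \eqref{pruning} and $f\ge f'$, this yields
\begin{equation}
\label{key}
f(u^*)-f(u)\le\langle g(u),u-u^*\rangle+11\varepsilon\qquad\text{for all }u\in U .
\end{equation}

It remains to list a point with $\langle g(u),u-u^*\rangle\le\varepsilon$. Start at $u=0$ and repeat the following step. Take the Euclidean projection of $u-(\varepsilon/n)g(u)$ onto $U$. Then round each coordinate down to a multiple of $\varepsilon^2/(4n^2)$, which keeps the point in $U$ and the numbers short. Each step takes polynomial time.

Projection does not increase the distance to $u^*$, and rounding adds at most $\varepsilon^2/(2n)$ to its square. So a step from a point with $\langle g(u),u-u^*\rangle>\varepsilon$ decreases $\|u-u^*\|^2$ by at least
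\[
2\cdot\frac\varepsilon n\cdot\varepsilon-\frac{\varepsilon^2}{n^2}\cdot n-\frac{\varepsilon^2}{2n}=\frac{\varepsilon^2}{2n}.
\]
Initially $\|u-u^*\|^2\le n$. Hence one of the first $2n^2/\varepsilon^2+1$ points satisfies $\langle g(u),u-u^*\rangle\le\varepsilon$, and by \eqref{key} it has $f(u)\ge f(u^*)-12\varepsilon$. We put all these points, for all guesses, on the list. This proves Lemma~\ref{list} and Theorem~\ref{alg}. \qed

\end{document}
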